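# Observability of Tumbling INS Alignment: A Short Proof by Reflection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu, Zhang, Wu, Hu, and Hu determined the global observability of ground alignment for a strapdown inertial navigation system (INS) with constant sensor biases and noise-free data, at a known location off the Earth's poles. Rotations about two nonparallel body axes determine the attitude and the biases. Rotation about one axis leaves two solutions, which coincide exactly when the axis points east-west. Each rotation is assumed to have a constant rate or a nonvertical axis. We give a short, self-contained proof that treats constant rates, varying rates, and static periods together. Comparing two solutions shows that their biases can differ only along the rotation axis, and a pair of reflections produces the second solution. No assumption is made on the motion of a competing solution. A separate appendix extends the result to a varying rate about the vertical.

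## I. INTRODUCTION

Before a strapdown INS can navigate, its attitude must be found from gyroscope and accelerometer readings that carry unknown biases. Tumbling the unit helps to separate the biases from the attitude. This effect was long studied through rank tests on linearized models [2, 3].

Wu et al. [1] treated the nonlinear equations directly. Their main result (Theorems 3–8 there) is that two rotation axes make the system observable, while one axis leaves at most two explicitly known states. The global method has since been applied to rotary and redundant systems [4, 5]. The closest work to ours remains [1], and we know of no shorter proof of its result. Three features of its argument invite simplification:

1) The angular rate is first reconstructed from second derivatives of the data, with separate calculations for constant and varying rates. These calculations presuppose the form of the motion. Because the rate depends on the unknown state, a competing solution is not known in advance to have that form.

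2) The two biases are solved for separately. This gives four candidate pairs, and a further calculation discards two of them.

3) The surviving pairs are checked against each constraint from the static periods in turn.

Here we compare two solutions without solving for either. One differentiation, and the fact that squaring a nonconstant sinusoid doubles its frequency, show that they have the same angular rate. A single sign is then all that remains free. Its second value is realized by reflecting the body frame across the plane normal to the axis and the reference frame across the meridian plane. This construction works for any rate history, so static periods need no separate treatment.

Several ingredients are borrowed. The model, the differentiation of the accelerometer equation, and the use of the known lengths of, and angle between, gravity and the Earth rate come from [1]. Attitude determination from two vectors is classical [6]. Extracting the east direction from the derivative of gravity is a gyrocompassing principle, used for example in [7]. Comparing indistinguishable trajectories [8, 9] and explaining ambiguities by symmetries [10, 11] are established methods.

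Section II states the problem, and Section III proves the theorems. Section IV works out three examples, and Section V concludes.

The paper makes two contributions. The first is a short proof of Theorems 3–8 of [1], valid against all competing solutions. The second is a closed formula for the second solution, including its attitude, that explains why the solution exists.

## II. PROBLEM STATEMENT

The INS has zero ground velocity at a known latitude $L$. As in [1], we assume $L\ne\pm\pi/2$ throughout. In the local north-up-east frame, gravity and the Earth rate are

$$\mathbf g^n=[0\;\;{-g}\;\;0]^T,\qquad \boldsymbol\omega_{ie}^n=[\Omega\cos L\;\;\Omega\sin L\;\;0]^T,$$

where $g,\Omega>0$. They span the meridian plane.

Let $\mathbf C=\mathbf C_b^n\in SO(3)$ be the attitude and $\boldsymbol\omega=\boldsymbol\omega_{nb}^b$ the body rate relative to the local frame. Write

$$\boldsymbol\gamma=\mathbf C^T\mathbf g^n,\qquad \mathbf u=\mathbf C^T\boldsymbol\omega_{ie}^n$$

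for gravity and the Earth rate in the body frame. The data on $[0,t_1]$ are the gyroscope output $\mathbf w$, assumed piecewise continuous, and the accelerometer output $\mathbf f$. The alignment equations [1, (5)–(7)] are

$$\dot{\mathbf C}=\mathbf C(\boldsymbol\omega\times),\tag{1}$$

$$\mathbf w=\boldsymbol\omega+\mathbf u+\mathbf b_g,\qquad \mathbf f=\mathbf b_a-\boldsymbol\gamma,\tag{2}$$

where $(\boldsymbol\omega\times)$ is the cross-product matrix and the biases $\mathbf b_g,\mathbf b_a$ are constant.

A *solution* is a triple $(\mathbf C(\cdot),\mathbf b_g,\mathbf b_a)$ satisfying (1) and (2) for the given data, with $\mathbf C$ continuous and piecewise $C^1$. The system is *observable* if the true solution is the only one.

For every solution, (1) shows that $\boldsymbol\gamma$ and $\mathbf u$ obey

$$\dot{\mathbf x}=\mathbf x\times\boldsymbol\omega.\tag{3}$$

The vectors obeying (3) are those for which $\mathbf C\mathbf x$ is constant, so their sums and cross products obey it too. Because $\mathbf C$ is a rotation, every solution also has

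$$|\boldsymbol\gamma|=g,\quad |\mathbf u|=\Omega,\quad \boldsymbol\gamma\cdot\mathbf u=-g\Omega\sin L,\quad |\boldsymbol\gamma\times\mathbf u|=g\Omega\cos L\ne0.\tag{4}$$

Let $\mathbf e$ be a fixed unit vector of the body frame. A *turn about* $\mathbf e$ is a nonempty open time interval on which the true rate is $\boldsymbol\omega=r(t)\mathbf e$, with $r$ continuous and nowhere zero. The turn is *regular* if $r$ is constant or if the axis is not vertical, i.e., $\mathbf e\nparallel\boldsymbol\gamma$.

All rotations in Theorems 3–8 of [1] are regular. Theorems 3, 4, and 7 there assume a nonzero constant rate. Theorems 5, 6, and 8 assume a fixed axis and $\dot{\mathbf f}\ne\mathbf 0$, which excludes the vertical because $\dot{\mathbf f}=\boldsymbol\omega\times\boldsymbol\gamma$.

## III. GLOBAL OBSERVABILITY OF TUMBLING ALIGNMENT

We begin with two elementary lemmas. On a turn, let $\phi=\int r\,dt$ be the angle turned. A *sinusoid* is a function $A+B\cos(\phi-\phi_0)$ with constant $A,B,\phi_0$. Linear combinations of sinusoids are sinusoids. The zero vector counts as parallel to every vector.

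**LEMMA 1** *Two solutions that have the same $\boldsymbol\gamma$, $\mathbf u$, and $\boldsymbol\omega$ at one instant coincide on $[0,t_1]$.*

**LEMMA 2** *The following hold on a turn about $\mathbf e$.*

1) *If $\mathbf k$ is constant and $\mathbf x$ obeys (3), then $\mathbf k\cdot\mathbf x$ is a sinusoid. It is constant if and only if $\mathbf k\parallel\mathbf e$ or $\mathbf x\parallel\mathbf e$.*

2) *A sinusoid whose square is a sinusoid is constant.*

The proofs are in Appendix Sections A and B.

### A. Comparison of Two Solutions

Let primes mark an arbitrary solution for the same data, and define the constant vectors

$$\mathbf a=\mathbf b_a'-\mathbf b_a,\qquad \mathbf d=\mathbf b_g-\mathbf b_g'.$$

By (2),

$$\boldsymbol\gamma'=\boldsymbol\gamma+\mathbf a,\qquad \boldsymbol\omega'+\mathbf u'=\boldsymbol\omega+\mathbf u+\mathbf d.\tag{5}$$

**THEOREM 1** *If the true motion contains a regular turn about $\mathbf e$, then $\mathbf a$ and $\mathbf d$ are parallel to $\mathbf e$. On that turn, $\boldsymbol\omega'=\boldsymbol\omega$ and $\mathbf u'=\mathbf u+\mathbf d$.*

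**PROOF OF THEOREM 1** We work on the turn. Since $\dot{\boldsymbol\gamma}'=\dot{\boldsymbol\gamma}$, equation (3) gives $\boldsymbol\gamma'\times\boldsymbol\omega'=\boldsymbol\gamma\times\boldsymbol\omega$. Crossing $\boldsymbol\gamma'$ with the second equation of (5) therefore eliminates $\boldsymbol\omega'$:

$$\boldsymbol\gamma'\times\mathbf u'=\boldsymbol\gamma'\times(\mathbf u+\mathbf d)+\mathbf a\times\boldsymbol\omega.\tag{6}$$

Suppose the axis is not vertical. The equality $|\boldsymbol\gamma+\mathbf a|=|\boldsymbol\gamma|$ makes $\mathbf a\cdot\boldsymbol\gamma$ constant, so $\mathbf a\parallel\mathbf e$ by Lemma 2. In this case put $\mathbf c=\mathbf d$. If the axis is vertical, then $\boldsymbol\omega$ is constant and $\mathbf a\times\boldsymbol\omega=\boldsymbol\gamma'\times\boldsymbol\omega$, and we put $\mathbf c=\mathbf d+\boldsymbol\omega$. In both cases $\mathbf c$ is constant and

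$$\boldsymbol\gamma'\times\mathbf u'=(\boldsymbol\gamma+\mathbf a)\times(\mathbf u+\mathbf c).\tag{7}$$

Taking squared lengths and using (4), we obtain

$$\big[(\boldsymbol\gamma+\mathbf a)\cdot(\mathbf u+\mathbf c)\big]^2=g^2|\mathbf u+\mathbf c|^2-(g\Omega\cos L)^2.\tag{8}$$

Up to additive constants, the expression in brackets is $\mathbf a\cdot\mathbf u+\mathbf c\cdot\boldsymbol\gamma$ and the right side is $2g^2\,\mathbf c\cdot\mathbf u$. Both are sinusoids, so Lemma 2 shows that

$$\mathbf a\cdot\mathbf u+\mathbf c\cdot\boldsymbol\gamma\quad\text{and}\quad\mathbf c\cdot\mathbf u\quad\text{are constant.}\tag{9}$$

Now apply the first part of Lemma 2 to (9).

1) For a nonvertical axis, we know that $\mathbf a\parallel\mathbf e$, so $\mathbf a\cdot\mathbf u$ is constant. Hence $\mathbf c\cdot\boldsymbol\gamma$ is constant and $\mathbf c\parallel\mathbf e$.

2) For a vertical axis, $\boldsymbol\gamma$ is constant, so $\mathbf a\cdot\mathbf u$ and $\mathbf c\cdot\mathbf u$ are constant. Since $\mathbf u\nparallel\mathbf e$ by (4), both $\mathbf a$ and $\mathbf c$ are parallel to $\mathbf e$.

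Thus $\mathbf a$ and $\mathbf d$ are parallel to $\mathbf e$. They therefore obey (3), and the last term of (6) vanishes. By (5) and (6), the vectors $\boldsymbol\gamma'$ and $\boldsymbol\gamma'\times\mathbf u'$ then obey (3) with the rate $\boldsymbol\omega$. They also obey it with their own rate $\boldsymbol\omega'$. So $\boldsymbol\omega'-\boldsymbol\omega$ is parallel to two nonzero perpendicular vectors and must vanish. Finally, (5) gives $\mathbf u'=\mathbf u+\mathbf d$. ∎

### B. Single-Axis Rotation

Let $\mathbf S=\mathbf I-2\mathbf e\mathbf e^T$ be the reflection across the plane normal to $\mathbf e$. Let $\mathbf M=\operatorname{diag}(1,1,-1)$ be the reflection across the meridian plane.

**THEOREM 2** *Suppose that $\boldsymbol\omega=r(t)\mathbf e$ throughout $[0,t_1]$, with static periods allowed, and that the motion contains a regular turn. Then the solutions are exactly the true one and its mirror solution*

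$$\mathbf C^*=\mathbf M\mathbf C\mathbf S,\qquad \mathbf b_g^*=\mathbf b_g+2(\mathbf e\cdot\mathbf u)\mathbf e,\qquad \mathbf b_a^*=\mathbf b_a-2(\mathbf e\cdot\boldsymbol\gamma)\mathbf e.\tag{10}$$

*In particular:*

1) *If $\mathbf e$ is perpendicular to neither $\boldsymbol\gamma$ nor $\mathbf u$, there are two solutions, and they differ in both biases.*

2) *If $\mathbf e$ is perpendicular to $\boldsymbol\gamma$ only, there are two solutions, and they share $\mathbf b_a$.*

3) *If $\mathbf e$ is perpendicular to $\mathbf u$ only, there are two solutions, and they share $\mathbf b_g$.*

4) *If $\mathbf e$ is perpendicular to both, i.e., the axis points east-west, the system is observable.*

**PROOF OF THEOREM 2** We first check that (10) is a solution. By (3), $\mathbf e\cdot\boldsymbol\gamma$ and $\mathbf e\cdot\mathbf u$ are constant on $[0,t_1]$, so the starred biases are constant. Both reflections have determinant $-1$, so $\mathbf C^*\in SO(3)$. Since $\mathbf S$ commutes with $(\mathbf e\times)$, the matrix $\mathbf C^*$ satisfies (1) with the same $\boldsymbol\omega$. Since $\mathbf M$ fixes $\mathbf g^n$ and $\boldsymbol\omega_{ie}^n$, we have $\boldsymbol\gamma^*=\mathbf S\boldsymbol\gamma$ and $\mathbf u^*=\mathbf S\mathbf u$. The bias shifts in (10) cancel these changes in (2).

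Conversely, take any solution and an instant of the regular turn. By Theorem 1, $\boldsymbol\omega'=\boldsymbol\omega$, and $\boldsymbol\gamma',\mathbf u'$ have the same components normal to $\mathbf e$ as $\boldsymbol\gamma,\mathbf u$. Collect the axial components in $\mathbf s=[\mathbf e\cdot\boldsymbol\gamma\;\;\;\mathbf e\cdot\mathbf u]^T$, and likewise in $\mathbf s'$. The two pairs have the same lengths and inner product by (4), so

$$\mathbf s'\mathbf s'^T=\mathbf s\mathbf s^T,\qquad\text{and hence}\qquad \mathbf s'=\pm\mathbf s.\tag{11}$$

Thus $(\boldsymbol\gamma',\mathbf u')$ equals $(\boldsymbol\gamma,\mathbf u)$ or $(\boldsymbol\gamma^*,\mathbf u^*)$. By Lemma 1, the solution is the true one or its mirror, and these two coincide exactly when $\mathbf s=\mathbf 0$. The four cases follow from (10). ∎

**REMARK 1** The two solutions can be computed from the data as in [1], although the proof does not need this. Suppose $r$ is differentiable on the regular turn. Put $\mathbf p=\dot{\mathbf f}=r\,\mathbf e\times\boldsymbol\gamma$ for a nonvertical axis and $\mathbf p=\dot{\mathbf w}=r\,\mathbf u\times\mathbf e$ for a vertical one. Then $\mathbf p$ is nonzero and normal to $\mathbf e$, and $\dot{\mathbf p}=(\dot r/r)\mathbf p+\mathbf p\times\boldsymbol\omega$. This and the derivative of (2) give the rate and the components normal to $\mathbf e$:

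$$\boldsymbol\omega=\frac{\dot{\mathbf p}\times\mathbf p}{|\mathbf p|^2},\qquad \boldsymbol\gamma_\perp=-\frac{\boldsymbol\omega\times\dot{\mathbf f}}{|\boldsymbol\omega|^2},\qquad \mathbf u_\perp=\frac{\boldsymbol\omega\times\dot{\mathbf w}}{|\boldsymbol\omega|^2}.$$

Equation (4) now gives $\mathbf s\mathbf s^T$. Each sign of $\mathbf s$ yields $\boldsymbol\gamma$ and $\mathbf u$, and then the whole state as in Appendix Section A.

### C. Multiple-Axis Rotation

**THEOREM 3** *If the true motion contains regular turns about two nonparallel body axes, the system is observable, whatever the motion at other times.*

**PROOF OF THEOREM 3** By Theorem 1, $\mathbf a$ and $\mathbf d$ are parallel to both axes, so they vanish. On either turn we then have $\boldsymbol\gamma'=\boldsymbol\gamma$, $\mathbf u'=\mathbf u$, and $\boldsymbol\omega'=\boldsymbol\omega$. Lemma 1 completes the proof. ∎

**REMARK 2** Theorem 2 contains Theorems 3–6 of [1], and Theorem 3 contains Theorems 7 and 8 of [1].

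**REMARK 3** The only turn that is not regular is a vertical turn at a varying rate. It is simulated in [1] but lies outside the theorems there. Appendix Section C shows that the word "regular" can be deleted from Theorems 1–3. That section is not needed for the results of [1].

## IV. EXAMPLES

Take $\mathbf C(0)=\mathbf I$, as in the single-axis simulations of [1]. Then $\mathbf C^*(0)=\mathbf M\mathbf S$, and (10) gives Table I.

**TABLE I.** Mirror Solutions for Three Axes

| Axis $\mathbf e$ | $\mathbf C^*(0)$ | $\mathbf b_g^*-\mathbf b_g$ | $\mathbf b_a^*-\mathbf b_a$ |
|---|---|---|---|
| Up | $\operatorname{diag}(1,-1,-1)$ | $2\Omega\sin L\;\mathbf e$ | $2g\,\mathbf e$ |
| North | $\operatorname{diag}(-1,1,-1)$ | $2\Omega\cos L\;\mathbf e$ | $\mathbf 0$ |
| East | $\mathbf I$ | $\mathbf 0$ | $\mathbf 0$ |

The bias differences agree with those reported in [1, Section IV-B]. The attitude in the first row is a half turn about north. This accounts for the 180 deg roll at which the extended Kalman filter in [1] settles when it converges to the wrong solution. In the second row the initial heading is reversed. In the third row the two reflections cancel.

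## V. CONCLUSIONS

For noise-free ground alignment with constant biases, away from the poles, a turn confines the ambiguity in both biases to its axis. Two nonparallel axes therefore remove the ambiguity. With one axis, a single sign remains, and its two values correspond to the attitudes $\mathbf C$ and $\mathbf M\mathbf C\mathbf S$. These facts give the tumbling theorems of [1] without reconstructing the motion. The separate static and multiposition results of [1] (Theorems 1 and 2 there) are neither used nor reproved.

## APPENDIX

### A. Proof of Lemma 1

The biases agree by (2). The attitudes agree at the given instant, because both send the basis $\boldsymbol\gamma,\mathbf u,\boldsymbol\gamma\times\mathbf u$ to $\mathbf g^n,\boldsymbol\omega_{ie}^n,\mathbf g^n\times\boldsymbol\omega_{ie}^n$. By (1) and (2), both attitudes solve the linear differential equation

$$\dot{\mathbf C}=\mathbf C\big((\mathbf w-\mathbf b_g)\times\big)-(\boldsymbol\omega_{ie}^n\times)\mathbf C.$$

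They therefore agree at all times. ∎

### B. Proof of Lemma 2

The angle $\phi$ sweeps an interval of positive length, on which $1,\cos\phi,\sin\phi,\cos2\phi,\sin2\phi$ are linearly independent. By (3), $\mathbf x$ rotates about $\mathbf e$ through the angle $-\phi$. So $\mathbf k\cdot\mathbf x$ is a sinusoid of amplitude $|\mathbf e\times\mathbf k|\,|\mathbf e\times\mathbf x|$, which proves the first part. The square of $A+B\cos(\phi-\phi_0)$ is a sinusoid plus $\tfrac12B^2\cos2(\phi-\phi_0)$, so it is a sinusoid only if $B=0$. ∎

### C. Extension to a Vertical Turn at a Varying Rate

It suffices to show that $\mathbf a\parallel\mathbf e$ on any vertical turn. Then (7) holds with $\mathbf c=\mathbf d$, and no later step in the proofs of Theorems 1–3 uses regularity.

Orient $\mathbf e$ so that $\boldsymbol\gamma=g\mathbf e$. By (4) and (5), $\boldsymbol\gamma'=g\mathbf e'$ for a constant unit vector $\mathbf e'$, and (3) forces $\boldsymbol\omega'=r'(t)\mathbf e'$. Suppose that $\mathbf a=g(\mathbf e'-\mathbf e)$ is not parallel to $\mathbf e$. Then the angle $\alpha$ between $\mathbf e$ and $\mathbf e'$ has $\sin\alpha\ne0$. Define the unit vectors

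$$\mathbf n=\frac{\mathbf e\times\mathbf e'}{\sin\alpha},\qquad \mathbf m=\mathbf e\times\mathbf n,\qquad \mathbf m'=\mathbf e'\times\mathbf n.$$

They satisfy $\mathbf m'=\mathbf e\sin\alpha+\mathbf m\cos\alpha$ and $\mathbf m=-\mathbf e'\sin\alpha+\mathbf m'\cos\alpha$. Put

$$x=\mathbf n\cdot\mathbf u,\quad y=\mathbf m\cdot\mathbf u,\quad x'=\mathbf n\cdot\mathbf u',\quad y'=\mathbf m'\cdot\mathbf u'.$$

By (4), $\mathbf e\cdot\mathbf u$ and $\mathbf e'\cdot\mathbf u'$ are constant, and $x^2+y^2=x'^2+y'^2=\rho^2$ with $\rho=\Omega\cos L$. Taking components of the second equation of (5) along $\mathbf n$, $\mathbf m'$, and $\mathbf m$ gives

$$x'=x+k_0,\qquad r\sin\alpha=y'-y\cos\alpha+k_1,\qquad r'\sin\alpha=y'\cos\alpha-y+k_2$$

for constants $k_0,k_1,k_2$. By (3), $ry=\dot x=\dot x'=r'y'$. Eliminating the rates, we find that throughout the turn

$$F(y,y'):=2yy'-(y^2+y'^2)\cos\alpha+k_1y-k_2y'=0.$$

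The product of the four polynomials $F(\pm y,\pm y')$ therefore vanishes throughout the turn. This product is a polynomial in $y^2$ and $y'^2$, and its part of highest degree is

$$\big[(y^2+y'^2)^2\cos^2\alpha-4y^2y'^2\big]^2.$$

Substituting $y^2=\rho^2-x^2$ and $y'^2=\rho^2-(x+k_0)^2$ gives a polynomial in $x$ with leading term $16x^8\sin^4\alpha$. Hence $x$ takes only finitely many values. But neither $\mathbf n$ nor $\mathbf u$ is parallel to $\mathbf e$, so $x$ is a nonconstant sinusoid by Lemma 2. This is a contradiction. ∎
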